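# Approaching 1 − 1/e via Load Feedback: Online Submodular b-Matching with Integral Arrival Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In online submodular bipartite matching, vertices drawn i.i.d. from a known distribution are matched on arrival to offline vertices. The goal is to maximize a monotone submodular function of the set of matched edges. The standard analysis multiplies two factors: $1-1/e$ for optimizing the function, and another for deciding online. When each offline vertex has capacity $b$, the online loss is of order $1/\sqrt b$, up to a logarithmic factor, already for linear objectives.

We show that the two losses do not compound in this way. For integral arrival rates and long horizons, we give a polynomial-time algorithm with competitive ratio $1-1/e-O(1/b)$. For large $b$, we prove that no algorithm making polynomially many value queries does better than $1-1/e-\Omega(1/(b\log b))$. If the rates are only bounded below by $r$, our algorithm falls short of $1-1/e$ by $O(\min\{1/(rb),1/\sqrt b\})$. Algorithms that sample edges from fixed distributions, with polynomially many queries, fall short by $\Omega(1/\sqrt b)$.

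## 1 Introduction

Matching platforms often want matches that are both relevant and diverse. Dickerson, Sankararaman, Srinivasan and Xu (2019) modeled this as Online Submodular Bipartite Matching (OSBM). Under known i.i.d. arrivals they obtained the ratio $(1-1/e)^2$, assuming a long horizon and few offline vertices. One factor $1-1/e$ comes from their offline phase and the other from their online phase.

Their analysis handles a vertex of capacity $b$ by making $b$ copies of it, so the guarantee does not improve with $b$. Their experiments, however, vary $b$. One expects the online loss to fade as $b$ grows, while the offline factor remains. This paper asks how quickly it fades.

**Main model.** We are given a simple bipartite graph $G=(U,V,E)$ and a horizon $T$. In each round, independently, type $v\in V$ arrives with probability $r_v/T$, and nothing arrives with the remaining probability. The rates satisfy $0<r_v\le1$. They are *integral* if every $r_v$ equals 1.

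Each arrival must at once be rejected or matched to a neighbor. Let $\mathcal M\subseteq E$ be the set of edges used. A vertex $u\in U$ may lie in at most $b_u$ edges of $\mathcal M$, where $b_u\ge b$ is an integer. We maximize $\mathbb E[f(\mathcal M)]$ for a monotone submodular function $f$ on $E$. As $\mathcal M$ is a set, using an edge again adds no value and is the same as rejecting the arrival.

**Question 1.** *How fast does the best polynomial-time competitive ratio for OSBM approach $1-1/e$ as the capacity $b$ grows?*

**Related model.** For linear objectives the ratio $1-O(1/\sqrt b)$ is achievable (Alaei, Hajiaghayi and Liaghat 2012). The exponent cannot be improved, even with integral rates (Theorem 3). The natural guess for Question 1 is therefore $(1-1/e)(1-\Theta(1/\sqrt b))$. For integral rates this guess is wrong.

**Applications.** In recommendation, $b_u$ limits how many users are shown item $u$, and $f$ may measure the genres covered for each user or for the platform as a whole. In advertising, $b_u$ limits how many user profiles see an ad. In both cases our algorithm makes no oracle calls once arrivals begin.

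**Our contributions.** For integral rates and $T\to\infty$, we answer Question 1 up to a logarithmic factor. In the value-oracle model, the best polynomial-time ratio $\rho_b$ satisfies, for large $b$,

$$1-\frac1e-O\Big(\frac1b\Big)\ \le\ \rho_b\ \le\ 1-\frac1e-\Omega\Big(\frac1{b\log b}\Big).$$

The algorithm (Theorem 1) needs no assumption on $|U|$ or on the degrees. It achieves the same order of loss whenever the rates are bounded below by a constant. The upper bound (Theorem 2) shows that no finite capacity removes the online loss entirely. Reacting to the loads is necessary, since static sampling algorithms lose $\Omega(1/\sqrt b)$ (Theorem 3). Our constants are large, and we claim no improvement for small capacities such as $b=1$.

**Related work.** Kapralov, Post and Vondrák (2013) showed that $1-1/e$ is the best polynomial-time ratio for i.i.d. submodular welfare, which has no capacities. Xu (2023) studied capacitated models whose objective is a sum over offline vertices, with ratios $0.580$ for coverage and $0.436$ in general. Qiu and Singla (2022) obtained $1-1/e-\epsilon$ for submodular prophet inequalities over uniform matroids of large rank, using contention resolution. Kesselheim and Tönnis (2016) treated random order. For linear objectives and unit capacities, the optimal i.i.d. ratio is now known to lie between $0.700$ and $0.702$ (Afshinmehr and Ashuri 2026; Feldman and Molina 2026). We know of no earlier bound of order $o(1/\sqrt b)$ on the loss for general monotone submodular objectives.

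Several of our ingredients have precedents.

- The offline phase adapts non-oblivious search (Filmus and Ward 2014; Zhang et al. 2022).
- Measured continuous greedy (Feldman, Naor and Schwartz 2011) exploits the fact that a repeated element needs no extra room.
- Spreading each observed deviation over the remaining rounds is the mechanism behind re-solving policies (Jasin and Kumar 2012).
- Our hard instances combine a hidden-set construction (Mirrokni, Schapira and Vondrák 2008) with a multi-secretary lower bound of a familiar kind (see Arlotto and Gurvich 2019).

## 2 Preliminaries

We write $E(u)$ and $E(v)$ for the edges at a vertex, $f(e\mid S)=f(S\cup\{e\})-f(S)$, and $s^+=\max\{s,0\}$. We assume $f(\emptyset)=0$ and access $f$ through a value oracle. Polynomial time means polynomial in the size of $G$, the horizon and the capacities. All hidden constants are absolute.

**Definition 1 (Competitive ratio).** Let $\mathrm{OPT}$ be the expected value of the best feasible matching chosen in hindsight. An algorithm has ratio $\rho$ on a class of instances if $\mathbb E[f(\mathcal M)]\ge\rho\cdot\mathrm{OPT}$ on each of them.

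**Definition 2 (Poisson extension).** For $y\in\mathbb R_+^E$, let $Z_y$ contain each edge $e$ independently with probability $1-\exp(-y_e)$. Define $\Phi(y)=\mathbb E[f(Z_y)]$.

Differentiating gives $\partial_e\Phi(y)=\mathbb E[f(e\mid Z_y)]$. This is nonnegative and nonincreasing in every coordinate of $y$. In particular, $\Phi$ is concave along rays from the origin.

**Definition 3 (Static algorithm).** A static algorithm fixes in advance, possibly at random, a distribution over $E(v)\cup\{\text{reject}\}$ for each type $v$. An arrival of $v$ may be matched only along an independent sample from this distribution.

Both algorithms that Dickerson et al. analyze are static.

## 3 Challenges and Main Techniques

Our algorithm computes a fractional matching $x$ offline and uses it to *propose* edges online. A proposal is kept if its offline endpoint has room.

**Online phase.** Independent proposals overload a vertex by about $\sqrt b$. Steering arrivals toward lightly loaded neighbors helps, but it cannot remove fluctuations in the total supply. The next example illustrates the idea and is not used in the proofs.

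**Example 1.** Join $k$ offline vertices to $kb$ types of rate 1, and let $x_e=1/k$. The number of arrivals fluctuates by about $\sqrt{kb}$. Perfect balancing therefore leaves an overload of about $\sqrt{b/k}$ per vertex. But about $b/(2k)$ proposals at each vertex repeat an earlier edge and use no capacity. With $s=b/k$, the net overload is about $\sqrt s-s/2\le1/2$, whatever $k$ is.

We show that this cancellation holds on every graph with integral rates. Under a linear feedback rule, the load at $u$ has variance $O(1+s_u)$, where $s_u=\sum_{e\in E(u)}x_e^2$. The expected number of repeated proposals at $u$ is $\Omega(s_u)$. Hence only $O(1)$ proposals per vertex are lost.

**Offline phase.** Feedback perturbs the intensity of each edge by a relative amount of order $1/\sqrt b$. The perturbations have mean zero but are correlated. This can cost order $1/\sqrt b$ if the objective saturates sharply at $x$.

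We handle this in two steps. First, the worst correlation is the one that rescales all edges by a common random factor $L$. Second, we optimize for such a factor in advance. The resulting guarantee is $\mathbb E[1-\exp(-L)]$, which differs from $1-1/e$ only at second order in the fluctuation.

## 4 Offline Phase

Let $\mathcal P$ be the set of $x\in\mathbb R_+^E$ satisfying

$$\sum_{e\in E(v)}x_e\le r_v\quad\forall v\in V,\qquad\qquad\sum_{e\in E(u)}x_e\le b_u\quad\forall u\in U.$$

Assume $b\ge1024$ and put $\eta=16/\sqrt b\le1/2$. Let $\Lambda$ have the Laplace density $\frac1{2\eta}\exp(-|s-1|/\eta)$. Let $L=\Lambda^+$ with probability $1-\eta^2$, and $L=0$ otherwise.

**Lemma 1.** *A randomized polynomial-time algorithm finds $x\in\mathcal P$ with*

$$\mathbb E[\Phi(Lx)]\ge\big(1-1/e-257/b\big)\,\mathrm{OPT},$$

*where $L$ is independent of $x$.*

## 5 Online Algorithm

By adding simulated types of no value, we may assume that $x$ is *saturated*, meaning $\sum_{e\in E(u)}x_e=b_u$ for every $u$. The reduction is in Section C.

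Each $u$ carries a correction $\delta_{t,u}$. For round $t$ and edge $e=(u,v)$, define

$$\bar\delta_{t,v}=\sum_{u'}\frac{x_{u'v}}{r_v}\,\delta_{t,u'},\qquad\lambda_{t,e}=\frac{x_e}{T}\big(1+\delta_{t,u}-\bar\delta_{t,v}\big),\qquad\lambda_{t,u}=\sum_{e\in E(u)}\lambda_{t,e}.$$

> **Algorithm 1: A feedback-based algorithm (FB-ALG)**
>
> **Offline Phase:** Compute $x$ by Lemma 1 and saturate it. Set $\delta_{1,u}=0$ for all $u$.
>
> **Online Phase:** In round $t$:
>
> 1. If $v$ arrives, propose at most one edge, choosing $e\in E(v)$ with probability $T\lambda_{t,e}/r_v$. Let $u_t$ be its offline endpoint, with $u_t=\bot$ if nothing is proposed.
> 2. Add the proposed edge to $\mathcal M$ if it is new and $u_t$ has fewer than $b_{u_t}$ edges in $\mathcal M$.
> 3. For each $u$, put $\xi_{t,u}=\mathbf 1[u_t=u]-\lambda_{t,u}$. If $|\delta_{t,u}|\le1/8$ and $T-t\ge8T/b_u$, set
> $$\delta_{t+1,u}=\delta_{t,u}-\frac{T}{b_u(T-t)}\,\xi_{t,u}.$$
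> Otherwise set $\delta_{t+1,u}=\delta_{t,u}$.

The corrections count every proposal, including repeated and discarded ones.

**Theorem 1.** *There is an absolute constant $C$ such that, on instances with all $b_u\ge b$ and all $r_v\ge r$, FB-ALG runs in polynomial time and has competitive ratio at least*

$$1-\frac1e-C\min\Big\{\frac1{rb},\frac1{\sqrt b}\Big\}-CT^{-1/3}.$$

*For integral rates and $T\to\infty$, this is $1-1/e-O(1/b)$.*

## 6 Hardness

Both theorems below hold for some absolute $c>0$ and all sufficiently large $b$. The instances have integral rates, all capacities equal to $b$, and arbitrarily large $T$.

**Theorem 2.** *No online algorithm making polynomially many value queries has ratio above $1-1/e-c/(b\ln b)$.*

**Theorem 3.**

*(a) For linear objectives, no online algorithm has ratio above $1-c/\sqrt{b\ln b}$.*

*(b) No static algorithm making polynomially many value queries has ratio above $1-1/e-c/\sqrt b$.*

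## 7 Conclusion

With integral rates and a long horizon, online arrivals lower the worst-case ratio for submodular objectives by only about $1/b$. For linear objectives they lower it by about $1/\sqrt b$. The difference comes from repeated proposals, which are already paid for in the factor $1-1/e$ and which release the capacity needed to absorb fluctuations.

Two questions remain. The first is the logarithmic gap between Theorems 1 and 2. The second is whether $O(1/b)$ is possible for arbitrarily small rates, where edges rarely repeat and we prove only $O(1/\sqrt b)$.

## References

- Afshinmehr, M., and Ashuri, A. 2026. (Almost) tight bounds for weighted online stochastic matching. arXiv:2612.35387.
- Alaei, S.; Hajiaghayi, M.; and Liaghat, V. 2012. Online prophet-inequality matching with applications to ad allocation. *EC*.
- Arlotto, A., and Gurvich, I. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*.
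- Dickerson, J. P.; Sankararaman, K. A.; Srinivasan, A.; and Xu, P. 2019. Balancing relevance and diversity in online bipartite matching via submodularity. *AAAI*. arXiv:1811.05100.
- Feldman, Michal, and Molina, M. 2026. Online weighted stochastic matching: Nearly tight bounds and separations. arXiv:2612.37654.
- Feldman, Moran; Naor, J.; and Schwartz, R. 2011. A unified continuous greedy algorithm for submodular maximization. *FOCS*.
- Filmus, Y., and Ward, J. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*
- Freedman, D. 1975. On tail probabilities for martingales. *Ann. Probab.*
- Jasin, S., and Kumar, S. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*
- Joag-Dev, K., and Proschan, F. 1983. Negative association of random variables with applications. *Ann. Statist.*
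- Kapralov, M.; Post, I.; and Vondrák, J. 2013. Online submodular welfare maximization: Greedy is optimal. *SODA*.
- Kesselheim, T., and Tönnis, A. 2016. Submodular secretary problems: Cardinality, matching, and linear constraints. arXiv:1607.08805.
- Lorentz, G. G. 1953. An inequality for rearrangements. *Amer. Math. Monthly*.
- Mirrokni, V.; Schapira, M.; and Vondrák, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*.
- Qiu, F., and Singla, S. 2022. Submodular dominance and applications. arXiv:2207.04957.
- Xu, P. 2023. Two-sided capacitated submodular maximization in gig platforms. arXiv:2309.09098.
- Zhang, Q.; Deng, Z.; Chen, Z.; Hu, H.; and Yang, Y. 2022. Stochastic continuous submodular maximization: Boosting via non-oblivious function. arXiv:2201.00703.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

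# Supplementary Materials

## A Details on prior work

Besides textbook inequalities, we use three results.

**Online gradient ascent** (Zinkevich 2003). On a closed convex set of diameter at most $\Delta$, run $n$ steps of projected gradient ascent with step size $\Delta/(\Gamma\sqrt n)$. If the vectors $g_i$ have norm at most $\Gamma$, the iterates satisfy $\sum_i\langle g_i,x^*-x_i\rangle\le\Delta\Gamma\sqrt n$ for every $x^*$ in the set.

**Freedman's inequality** (Freedman 1975). Let a martingale start at 0, with increments at most $\beta$ in absolute value and total conditional variance at most $\sigma^2$. Its final value $Y$ satisfies $\Pr[|Y|\ge a]\le2\exp(-a^2/(2\sigma^2+2\beta a/3))$.

**Negative association** (Joag-Dev and Proschan 1983). Nondecreasing functions of distinct coordinates of a multinomial vector have nonpositive covariance.

## B Proof of Lemma 1

Let $O$ be the hindsight optimum and $x^*_e=\Pr[e\in O]$. Then $x^*\in\mathcal P$. Taking $Z_y$ independent of $O$, monotonicity and submodularity give

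$$\mathrm{OPT}\le\Phi(y)+\langle\nabla\Phi(y),x^*\rangle\qquad\text{for all }y\ge0.$$

Hence, for every $x\in\mathcal P$,

$$\frac{d}{da}\big[\exp(a)\Phi(ax)\big]\ge\exp(a)\big(\mathrm{OPT}-\langle\nabla\Phi(ax),x^*-x\rangle\big).$$

Integrate over $[0,L]$, divide by $\exp(L)$, and take expectations:

$$\mathbb E[\Phi(Lx)]\ge\mathbb E[1-\exp(-L)]\,\mathrm{OPT}-\langle g(x),x^*-x\rangle,\tag{1}$$

where $g(x)=\mathbb E\int_0^L\exp(a-L)\nabla\Phi(ax)\,da$. Since $\mathbb E[\exp(-\Lambda)]=\frac{1}{e(1-\eta^2)}$,

$$\mathbb E[1-\exp(-L)]\ge(1-\eta^2)\,\mathbb E[1-\exp(-\Lambda)]=1-1/e-256/b.$$

To estimate $g(x)$ without bias, sample $L$ and subtract a standard exponential variable to get $a$. Output $0$ if $a<0$, and $(f(e\mid Z_{ax}))_{e\in E}$ otherwise.

Work in the coordinates $x_{uv}/r_v\in[0,1]$. The entries of the estimate are then at most $\max_{e=(u,v)}r_vf(\{e\})$. This is at most $2\,\mathrm{OPT}$, because $v$ arrives at least once with probability at least $r_v/2$.

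Run $n=4|E|^2b^2$ steps of online gradient ascent on these estimates and output a uniformly random iterate $x$. Then $\mathbb E\langle g(x),x^*-x\rangle\le2|E|\,\mathrm{OPT}/\sqrt n=\mathrm{OPT}/b$. Substituting into (1) proves the lemma. ∎

## C Full Proof of Theorem 1

We may assume that $b$ and $T$ exceed any fixed constant, since otherwise the bound is negative for large $C$. Fix the output $x$ of Lemma 1.

**Proof sketch.** Let $R$ be the set of all proposed edges. Lemma 2 shows that $R$ is worth at least $\mathbb E[\Phi(Lx)]$. Lemma 3 bounds the number of proposals at each vertex. Lemma 4 uses this bound to show that $\mathcal M$ retains almost all the value of $R$.

**Reduction to saturated $x$.** Let $\epsilon=T^{-1/3}$, and multiply $x$ and all rates by $1-\epsilon$. Give each $u$ a further $b_u$ types of rate 1, adjacent only to $u$, whose edges add nothing to $f$. Assign values $x_e\le1$ to these edges so that $u$ is saturated.

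Simulate this instance over $T'=T+\sum_ub_u$ rounds. In each simulated round, read the next real round with probability $(1-\epsilon)T/T'$, and generate each new type with probability $1/T'$. Stop if the real rounds run out, and reject any that are left over.

The number $N$ of real rounds requested is binomial with mean $(1-\epsilon)T$, so $\Pr[N>T]\le\exp(-T^{1/3}/2)$. By subadditivity, a run with $N$ real rounds has conditional expected value at most $\lceil N/T\rceil\mathrm{OPT}$. By Cauchy–Schwarz, discarding the runs with $N>T$ costs $O(T^{-1/3})\mathrm{OPT}$. Concavity along rays gives $\Phi((1-\epsilon)Lx)\ge(1-\epsilon)\Phi(Lx)$.

The total cost is thus $O(T^{-1/3})\mathrm{OPT}$, and $r$ drops by at most a factor of 2. From now on $x$ is saturated, and $T\ge b_u$ denotes the simulated horizon. We delete edges with $x_e=0$.

**Basic properties.** An update moves $\delta_{t,u}$ by at most $1/8$, so $|\delta_{t,u}|\le1/4$ and $|\bar\delta_{t,v}|\le1/4$. With $\gamma=\sum_ux_{uv}/r_v\le1$, the probabilities in Step 1 sum to $1-(1-\gamma)(1-\bar\delta_{t,v})\le1$. So the algorithm is well defined. Given the past, it proposes $e$ in round $t$ with probability $\lambda_{t,e}$, and

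$$\frac{x_e}{2T}\le\lambda_{t,e}\le\frac{3x_e}{2T},\qquad\frac{b_u}{2T}\le\lambda_{t,u}\le\frac{3b_u}{2T}.\tag{2}$$

If the coefficients $c_u$ are determined before round $t$, then $\sum_uc_u\xi_{t,u}$ has conditional mean zero and

$$\text{conditional variance at most }\ \sum_uc_u^2\lambda_{t,u}.\tag{3}$$

Let $A_{t,u}$ indicate that the condition in Step 3 holds, and let $M_u=\sum_tA_{t,u}\xi_{t,u}$. An update in round $t$ affects the $T-t$ later rounds, so $\frac1T\sum_t\delta_{t,u}=-M_u/b_u$. For $e=(u,v)$ this gives

$$\sum_t\lambda_{t,e}=x_e\Big(1-\frac{M_u}{b_u}+\sum_{u'}\frac{x_{u'v}}{r_v}\frac{M_{u'}}{b_{u'}}\Big).\tag{4}$$

Finally, the numbers $\lambda_{t,e}$ depend only on $u_1,\dots,u_{t-1}$. Hence, **given $\mathbf u=(u_1,\dots,u_T)$, the proposed edges are independent**. In a round with $u_t=u$, the edge $e\in E(u)$ has probability $\lambda_{t,e}/\lambda_{t,u}$.

**Lemma 2.** $\mathbb E[f(R)]\ge\mathbb E[\Phi(Lx)]$.

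*Proof.* For $e=(u,v)$, define

$$\zeta_e=\frac1{x_e}\sum_{t:\,u_t=u}\frac{\lambda_{t,e}}{\lambda_{t,u}}.$$

By Lemma 7, $\mathbb E[f(R)\mid\mathbf u]\ge\Phi((\zeta_ex_e)_e)$. By Lemma 8, it suffices to prove

$$\mathbb E\min\{\zeta_e,a\}\ge\mathbb E\min\{L,a\}\qquad\text{for all }a\ge0.\tag{5}$$

Substituting $\mathbf 1[u_t=u]=\lambda_{t,u}+\xi_{t,u}$ and using (4), we get $\zeta_e-1=\sum_t\sum_{u'}c_{t,u'}\xi_{t,u'}$, where

$$c_{t,u'}=\mathbf 1[u'=u]\Big(\frac{\lambda_{t,e}}{x_e\lambda_{t,u}}-\frac{A_{t,u}}{b_u}\Big)+\frac{x_{u'v}}{r_v}\frac{A_{t,u'}}{b_{u'}}.$$

By (2), $\sum_{u'}b_{u'}|c_{t,u'}|\le4$. So $\zeta_e-1$ is the final value of a martingale with increments at most $8/b$ in absolute value. By (3), each increment has conditional variance at most $24/(bT)$.

Put $\theta=\sqrt b/8=2/\eta$. Using $\exp(s)\le1+s+s^2$ for $s\le1$, we obtain

$$\mathbb E\exp(\pm\theta(\zeta_e-1))\le\exp(3/8)<3/2.$$

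Since $\mathbb E\zeta_e=1$ and $s^+\le\exp(\theta s-1)/\theta$, it follows that

$$\mathbb E\min\{\zeta_e,a\}\ge\min\{1,a\}-\frac\eta2\exp\Big(-\frac{|a-1|}\eta\Big)=\mathbb E\min\{\Lambda,a\}.$$

Suppose $a\ge1/2$. Then $\mathbb E\min\{\Lambda,a\}\ge1/4$, while $\mathbb E(-\Lambda)^+=\frac\eta2\exp(-1/\eta)\le\eta^2/4$. Therefore

$$\mathbb E\min\{L,a\}=(1-\eta^2)\big(\mathbb E\min\{\Lambda,a\}+\mathbb E(-\Lambda)^+\big)\le\mathbb E\min\{\Lambda,a\}.$$

Suppose $a<1/2$. Chebyshev's inequality gives $\Pr[\zeta_e<1/2]\le96/b\le\eta^2$. Hence $\mathbb E\min\{\zeta_e,a\}\ge(1-\eta^2)a\ge\mathbb E\min\{L,a\}$. This proves (5). ∎

Let $N_u$ be the number of proposals to $u$, counting repetitions. Recall that $s_u=\sum_{e\in E(u)}x_e^2$.

**Lemma 3.** *We have $N_u-b_u=X_u+B_u$, where $\mathbb E[X_u^2]=O(1)$ and $\mathbb E[B_u^2]\le\frac32\min\{s_u/r,\,b_u\}$.*

*Proof.* We have $N_u=\sum_t(\lambda_{t,u}+\xi_{t,u})$. Summing (4) over $E(u)$ gives the decomposition with

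$$X_u=\sum_t(1-A_{t,u})\xi_{t,u},\qquad B_u=\sum_{u'}\frac{\kappa_{uu'}}{b_{u'}}M_{u'},\qquad\kappa_{uu'}=\sum_v\frac{x_{uv}x_{u'v}}{r_v}.$$

By Cauchy–Schwarz and $\sum_vx_{u'v}=b_{u'}$, we have $\kappa_{uu'}^2\le b_{u'}\sum_vx_{uv}^2x_{u'v}/r_v^2$. With (2) and (3), this yields

$$\mathbb E[B_u^2]\le\frac32\sum_{u'}\frac{\kappa_{uu'}^2}{b_{u'}}\le\frac32\sum_v\frac{x_{uv}^2}{r_v}\le\frac32\min\{s_u/r,\,b_u\}.$$

For $X_u$, fix $t$ with $j=b_u(T-t)/T\ge8$. Up to round $t$, the martingale $\delta_{\cdot,u}$ has increments at most $1/j$ in absolute value. Its total conditional variance is at most

$$\sum_{t'<t}\frac{T^2}{b_u^2(T-t')^2}\cdot\frac{3b_u}{2T}\le\frac3{2j}.$$

Freedman's inequality gives $\Pr[A_{t,u}=0]=\Pr[|\delta_{t,u}|>1/8]\le2\exp(-j/200)$. At most $9T/b_u$ rounds have $j<8$. Hence

$$\mathbb E[X_u^2]\le\frac{3b_u}{2T}\sum_t\Pr[A_{t,u}=0]\le\frac32(9+400).\qquad∎$$

It is not enough to bound the number of discarded proposals, since they might occur exactly when their marginal values are large. The next proof measures them against a reference set that is independent of the loads.

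**Lemma 4.** $\mathbb E[f(R)]\le\big(1+O(\min\{1/(rb),1/\sqrt b\})\big)\,\mathbb E[f(\mathcal M)]$.

*Proof.* **Coupling.** By (2), given $\mathbf u$, each proposal to $u$ equals $e$ with probability between $x_e/(3b_u)$ and $3x_e/b_u$. We can therefore generate the proposals as follows.

For each $u$, draw an i.i.d. list $q_{u,1},q_{u,2},\dots$ with law $x_e/b_u$. The lists are independent of each other and of $\mathbf u$. Mark each proposal *fair* independently with probability $1/3$. A fair proposal to $u$ reads the next entry of $u$'s list. Every other proposal is drawn independently from its residual distribution, which gives $e$ probability at most $4x_e/b_u$.

Let $n_u=\lfloor b_u/16\rfloor$, and define:

- $Q=\{q_{u,i}:u\in U,\ i\le n_u\}$;
- $D_u$, the number of edges occurring at least twice among $q_{u,n_u+1},\dots,q_{u,2n_u}$;
- $\mathcal G_u$, the event that at least $2n_u$ of the first $\min\{N_u,b_u\}$ proposals to $u$ are fair.

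The event $\mathcal G_u$ depends only on $\mathbf u$ and the marks. By Lemma 3 and Chebyshev's inequality, $N_u\ge b_u/2$ except with probability $O(1/b_u)$. Since $2n_u\le b_u/8<b_u/6$, a second application gives $\Pr[\mathcal G_u^c]=O(1/b_u)$.

Monotonicity and submodularity give

$$f(R)\le f(\mathcal M\cup Q)+\sum_{e\in R\setminus\mathcal M}f(e\mid Q).\tag{6}$$

**The first term.** Let $Q'$ be the part of $Q$ at vertices where $\mathcal G_u$ holds. The first $b_u$ proposals to $u$ all lie in $\mathcal M$, so $Q'\subseteq\mathcal M$. The events $\mathcal G_u$ are independent of the lists, so Lemma 9 gives $\mathbb E f(Q')\ge(1-O(1/b))\,\mathbb E f(Q)$. Consequently $\mathbb E f(Q)\le2\,\mathbb E f(\mathcal M)$, and

$$\mathbb E[f(\mathcal M\cup Q)-f(\mathcal M)]\le\mathbb E[f(Q)-f(Q')]=O(1/b)\,\mathbb E f(\mathcal M).\tag{7}$$

**The sum.** If the $i$-th proposal to $u$ is not in $\mathcal M$, then $b_u$ distinct edges were proposed to $u$ before it. On $\mathcal G_u$, the first $b_u$ proposals contain at least $D_u$ repetitions. In either case $i>b_u+D_u\mathbf 1_{\mathcal G_u}$.

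Condition on $\mathbf u$, the marks, the first $n_u$ entries of every list, and $D_u\mathbf 1_{\mathcal G_u}$. Consider a proposal to $u$ with index above $b_u$. If it reads one of the first $n_u$ list entries, it lies in $Q$ and contributes nothing. Otherwise the conditioning does not reveal it, because on $\mathcal G_u$ it cannot read any of the first $2n_u$ entries. It then equals $e$ with probability at most $4x_e/b_u$.

Since $Q$ is independent of $\mathbf u$, the marks and $D_u$, the sum in (6) has expectation at most $4\sum_u\ell_u\omega_u$, where

$$\ell_u=\mathbb E\big(N_u-b_u-D_u\mathbf 1_{\mathcal G_u}\big)^+,\qquad\omega_u=\sum_{e\in E(u)}\frac{x_e}{b_u}\,\mathbb E f(e\mid Q).$$

Reveal the entries defining $Q$ one at a time. Each entry at $u$ has expected marginal value at least $\omega_u$, so $\sum_un_u\omega_u\le\mathbb E f(Q)$. The sum in (6) therefore has expectation at most

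$$8\max_u(\ell_u/n_u)\,\mathbb E f(\mathcal M).\tag{8}$$

**Bounding $\ell_u$.** Lemma 3 immediately gives $\ell_u=O(\sqrt{b_u})$. For the other bound, note that $x_e\le1$, so

$$\mu:=\mathbb E D_u\ge\sum_{e\in E(u)}\binom{n_u}2\Big(\frac{x_e}{b_u}\Big)^2\Big(1-\frac1{b_u}\Big)^{n_u}=\Omega(s_u).$$

Negative association gives $\operatorname{Var}D_u\le\mu$, and hence $\Pr[D_u<\mu/2]\le4/\mu$. Using $(B-a)^+\le B^2/(4a)$ and Cauchy–Schwarz,

$$\begin{aligned}\ell_u&\le\mathbb E|X_u|+\mathbb E(B_u-\mu/2)^++\mathbb E\big[|B_u|\mathbf 1_{D_u<\mu/2}\big]+\mathbb E\big[|B_u|\mathbf 1_{\mathcal G_u^c}\big]\\&\le O(1)+\frac{\mathbb E B_u^2}{2\mu}+\sqrt{\frac{4\,\mathbb E B_u^2}{\mu}}+\sqrt{\mathbb E B_u^2\cdot\Pr[\mathcal G_u^c]}=O(1/r).\end{aligned}$$

Thus $\ell_u/n_u=O(\min\{1/(rb),1/\sqrt b\})$. Combining (6), (7) and (8) proves the lemma. ∎

Theorem 1 follows from Lemmas 1, 2 and 4 and the reduction above. ∎

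## D Proofs of Theorems 2 and 3

**The graph.** Fix $b$ and $k$, and let $m=kb$ exceed a sufficiently large constant. Take $n$ disjoint clusters, with $n$ even and $n\to\infty$.

Each cluster is a complete bipartite graph with $k$ offline vertices of capacity $b$. It has $m$ *heavy* types, whose edges weigh 2, and $\lceil\sqrt m\rceil$ *light* types, whose edges weigh 1. All rates are 1 and $T=|V|$. Write $w(S)$ for the weight of an edge set $S$.

Let $\mathrm{TOP}_j$ be the total weight of the $m$ heaviest arrivals in cluster $j$, or of all its arrivals if there are fewer. Put $W=\sum_j\mathbb E[\mathrm{TOP}_j]$. The heavy arrivals alone show that

$$2m-O(\sqrt m)\le W/n\le2m.$$

**Lemma 5.** *Every online algorithm has $\mathbb E[w(\mathcal M)]\le(1-\Omega(1/\sqrt m))\,W$.*

*Proof.* Fix cluster $j$ and put $s=\sqrt m$. Let $h_1,h_2$ count its heavy arrivals in the two halves of the horizon, and let $l_1,l_2$ count its light arrivals. By the Berry–Esseen and Chebyshev inequalities, each of these events has probability $\Omega(1)$:

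$$\begin{aligned}\mathcal E_0&=\{|h_1-m/2|\le s,\ s/4\le l_1\le s\},\\\mathcal E_+&=\{h_2\ge m/2+s\},\\\mathcal E_-&=\{h_2\le m/2-3s,\ l_2\le s\}.\end{aligned}$$

Suppose the algorithm adds $a$ light edges of this cluster in the first half. Its weight in the cluster never exceeds $\mathrm{TOP}_j$. On $\mathcal E_0\cap\mathcal E_+$ there are at least $m$ heavy arrivals, so it falls short by at least $a$. On $\mathcal E_0\cap\mathcal E_-$ there are at most $m$ arrivals in total, so it falls short by at least $l_1-a$.

The second half is independent of the first half and of $a$. The expected shortfall is therefore $\Omega(s)$ in every cluster. ∎

**The hidden set.** Let $p=100\ln m/k$, and suppose $p\le1/4$. Let $H$ contain each edge independently with probability $p$.

**Lemma 6.** *Let $O$ be the heaviest feasible hindsight matching contained in $H$. Then $\mathbb E[w(O)]\ge(1-O(p))W$, where the expectation is over $H$ and the arrivals.*

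*Proof.* Fix a cluster and keep the arrivals counted in $\mathrm{TOP}_j$. Call one kept arrival of each type *first* and the others *repeats*.

A type arrives at least $i$ times with probability at most $1/i!$. Its number of arrivals beyond the first has mean at most $1/e$ and variance at most 1. By a union bound, negative association and Chebyshev's inequality, the following holds with probability $1-O(1/m)$: no type arrives more than $\ln m$ times, and there are at most $m/2$ repeats. Assume this.

Split each offline vertex into $b$ slots. Join each type to each slot independently with probability $p/(2b)$. Let $H'$ contain $(u,v)$ if $v$ is joined to a slot of $u$. Independently, let $H''$ contain each edge with probability $p/2$. Each edge lies in $H'\cup H''$ independently with probability at most $p$, so we may couple $H\supseteq H'\cup H''$.

Match the repeats using $H''$, one type at a time. At most $k/2$ vertices are ever full. So the number of non-full $H''$-neighbors of the current type dominates a binomial variable with mean $25\ln m$. By a Chernoff bound, it is at least $\ln m$ except with probability $m^{-3}$. The repeats of each type can thus be sent to distinct vertices.

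There remain $m'\ge m/2$ free slots and at most $m'$ first arrivals. Pad the first arrivals to $m'$ independent random vertices. Together with the free slots they form a random bipartite graph with edge probability $50\ln m/m$. By Hall's theorem, it lacks a perfect matching with probability at most

$$2\sum_{1\le i\le(m'+1)/2}(m')^{2i}\exp\Big(-\frac{50\ln m}{m}\cdot\frac{im'}2\Big)=O(1/m).$$

Use this matching for the first arrivals. To keep all edges distinct, drop the first arrival of $v$ if an edge used by a repeat of $v$ lies in $H'$. The repeats were matched independently of $H'$, so at most $mp/4$ arrivals are dropped in expectation.

The expected weight lost in the cluster is $O(1+mp)=O(mp)$. ∎

**The objective.** Let $K=1/p$. For $y,z\ge0$, define

$$\Psi(y,z)=\begin{cases}\Big(\big(1-\frac{y+z}K\big)^+\Big)^K&\text{if }z\ge(K-1)y,\\[4pt](1-y)^+\Big(\big(1-\frac z{K-1}\big)^+\Big)^{K-1}&\text{otherwise.}\end{cases}$$

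The two expressions agree on the line $z=(K-1)y$. In each region, the right derivatives $-\partial_y\Psi$ and $-\partial_z\Psi$ are nonnegative and nonincreasing in both variables. On the line, all four of them equal $((1-y)^+)^{K-1}$. They are therefore nonincreasing everywhere, and

$$f_H(S)=\Psi(0,p)-\Psi\Big(\frac{w(S\cap H)}W,\ p+\frac{w(S\setminus H)}W\Big)$$

is monotone and submodular, with values in $[0,1]$.

*The hindsight optimum.* The map $y\mapsto\Psi(0,p)-\Psi(y,p)$ is concave and nondecreasing. At $y=1$ it equals $\Psi(0,p)\ge1-p$. Hence

$$f_H(O)\ge(1-p)\min\{w(O)/W,\,1\}.$$

Also $w(O)\le\sum_j\mathrm{TOP}_j$. This sum has mean $W$ and, by the Efron–Stein inequality, variance $O(T)=o(W^2)$. With Lemma 6, we get

$$\mathbb E_H[\mathrm{OPT}]\ge1-O(p)-o(1).$$

*The algorithm.* If $w(S\cap H)\le p\,(w(S)+pW)$, then $f_H(S)$ equals

$$\bar f(S)=\Psi(0,p)-\Big(\Big(1-\frac{p+w(S)/W}K\Big)^+\Big)^K,$$

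which does not depend on $H$. For each fixed $S$, Hoeffding's inequality shows that this condition fails with probability at most $\exp(-p^4W^2/(2|E|))$. For fixed $b$ and $k$, this is exponentially small in $n$.

Run the algorithm with the oracle $\bar f$. Its queries and its output are then independent of $H$. By a union bound, with probability $1-o(1)$ it behaves identically under $f_H$ and earns $\bar f(\mathcal M)$.

Let $\alpha=\mathbb E[w(\mathcal M)]/W\le1$ in the run with $\bar f$. We apply Jensen's inequality and the bound $(1-s/K)^K\ge\exp(-s)(1-s^2/K)$ for $0\le s\le K$. The algorithm's expected value, averaged over $H$, is then at most $1-\exp(-\alpha)+O(p)+o(1)$. Consequently, for some $H$ its ratio is at most

$$1-\frac1e-\frac{1-\alpha}e+O(p)+o(1).\tag{9}$$

**Proof of Theorem 2.** Take $k=\lceil C_0\,b\ln^2b\rceil$ for a constant $C_0$. For large $b$ we have $\ln m\le3\ln b$, so

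$$p\le\frac{300}{C_0\,b\ln b},\qquad\frac1{\sqrt m}\ge\frac1{\sqrt{2C_0}\,b\ln b}.$$

By Lemma 5, $1-\alpha=\Omega(1/\sqrt m)$. If $C_0$ is large enough, this term dominates the $O(p)$ term in (9). ∎

**Proof of Theorem 3.** (a) Take $f=w$ and $k=\lceil2\ln b\rceil$. In each cluster, with probability $1-O(1/m)$, no type arrives more than $k$ times. In that case, list the arrivals counted in $\mathrm{TOP}_j$ grouped by type, and assign them cyclically to the $k$ vertices. This respects the capacities and uses distinct edges. So $\mathrm{OPT}\ge(1-O(1/m))W$, and Lemma 5 gives the claim.

(b) Take $k=b^2$, so that $p=O(\ln b/b^2)$. Condition on the static algorithm's distributions. The number of proposals to each vertex is binomial, and the average of their means within a cluster is at most $b+1$.

The function $\mu\mapsto\mathbb E\min\{\mathrm{Bin}(T,\mu/T),b\}$ is concave and nondecreasing. By the Berry–Esseen inequality, its value at $\mu=b+1$ is $b-\Omega(\sqrt b)$. Thus $\mathbb E[w(\mathcal M)]\le2nk(b-\Omega(\sqrt b))$, which gives $1-\alpha=\Omega(1/\sqrt b)$. Now apply (9). ∎

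## E Technical Lemmas

Lemmas 7 and 9 are standard. Lemma 8 is a form of the rearrangement inequality of Lorentz (1953). We include the short proofs.

**Lemma 7.** *Let $e_1,\dots,e_n$ be independent random edges, and let $y_e=\sum_i\Pr[e_i=e]$. Then $\mathbb E f(\{e_1,\dots,e_n\})\ge\Phi(y)$.*

*Proof.* Let $\pi_i$ be the law of $e_i$. For any fixed $S$, submodularity gives

$$\mathbb E[f(S\cup Z_{\pi_i})-f(S)]\le\sum_e\pi_i(e)f(e\mid S)=\mathbb E f(e_i\mid S).$$

So replacing each $e_i$ in turn by an independent copy of $Z_{\pi_i}$ never increases the expectation. The union of these sets is distributed as $Z_y$. ∎

**Lemma 8.** *Let $x\ge0$, and let $(\zeta_e)_{e\in E}$ be nonnegative random variables with any joint distribution. If (5) holds for every $e$, then $\mathbb E\Phi((\zeta_ex_e)_e)\ge\mathbb E\Phi(Lx)$.*

*Proof.* Integrate along the path $y(a)=(\min\{\zeta_e,a\}\,x_e)_e$. Since $y(a)\le ax$ and $\nabla\Phi$ is nonincreasing,

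$$\mathbb E\Phi((\zeta_ex_e)_e)\ge\sum_ex_e\int_0^\infty\Pr[\zeta_e>a]\,\partial_e\Phi(ax)\,da.$$

The function $a\mapsto\partial_e\Phi(ax)$ is nonnegative and nonincreasing. It is therefore a nonnegative mixture of indicators of intervals $[0,a')$. On each such interval,

$$\int_0^{a'}\Pr[\zeta_e>a]\,da=\mathbb E\min\{\zeta_e,a'\}\ge\int_0^{a'}\Pr[L>a]\,da.$$

We may thus replace each $\zeta_e$ by $L$ in the lower bound, which then equals $\mathbb E\Phi(Lx)$. ∎

**Lemma 9.** *If a random subset $Q'$ of a fixed set $Q$ contains each element with probability at least $\beta$, then $\mathbb E f(Q')\ge\beta f(Q)$.*

*Proof.* Order $Q$, and let $Q_{<e}$ be the set of elements before $e$. Submodularity gives $f(Q')\ge\sum_{e\in Q'}f(e\mid Q_{<e})$. Take expectations. ∎
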